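# Forward or Backward? The Exact Trade-off between Convergence and Efficiency in Loss Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward and backward corrections for class-dependent label noise both have the clean model as their minimizer. We determine which corrections actually reach that minimizer, and at what cost in labels. First, we classify all update rules that converge globally on every model linear in its parameters: their curvature in the logits must be a graph Laplacian. Backward correction passes this test. With three or more classes forward correction almost never does, and arbitrarily little noise can lead softmax regression, started at zero, to a strict local minimum that is wrong on 99% of the data. Statistically the order is reversed: forward correction is the only fully efficient rule, and backward correction can be worse by an unbounded factor. We then find the exact best efficiency compatible with global convergence, for every noise matrix. For symmetric noise with flip rate $\nu$, a short modification of the forward gradient converges globally and has efficiency at least $1-\nu^2/(2-\nu)^2$. This constant is optimal whenever the number of classes is odd.

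## 1. Introduction

When labels are corrupted by a known transition matrix $T$, one can keep the network and change the loss. Patrini et al. [1] gave two ways to do so. *Backward* correction multiplies the loss by $T^{-1}$, and *forward* correction passes the predictions through $T$. Both have the right population minimizer. Forward correction usually won in their experiments, and they suggested that the cause lies in numerics or optimization rather than statistics.

Having the right minimizer leaves two questions open. Does gradient descent find it? And how many noisy labels are needed to locate it accurately? A correction meant for use across models and domains should do well on both counts without being tuned to the problem.

We answer these questions for all corrections at once, assuming that the model contains the clean posterior. Call a correction *safe* if it converges globally on every model that is linear in its parameters. Such models include softmax regression, last-layer training and linearized deep networks. Our contributions are as follows.

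- We prove that a correction is safe exactly when its curvature in the logits is the Laplacian of a connected graph (Theorem 1). Safe corrections exist if and only if $T$ is non-singular.
- We find all matrices for which forward correction is safe (Theorem 2). For every non-singular matrix with positive entries and at least three classes, it can fail almost completely on plain softmax regression (Theorem 3).
- We show that both procedures of [1] are canonical. Only backward correction preserves convergence on every architecture (Theorem 4), and only forward correction is fully efficient (Corollary 1).
- We compute the best efficiency of a safe correction for every $T$ (Theorem 5). We give an explicit optimal rule for symmetric noise (Theorem 6), and a bounded loss whose dependence on the condition number of $T$ is optimal (Theorem 7).

In this setting, then, the advantage of forward correction is statistical and its weakness is optimization.

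## 2. Related work

*Corrected losses.* Backward correction originates in [2] and forward correction in [3]; see [4] for a general theory. The variance of backward gradients is studied in [5], and [6] places both corrections in one family. Failures of forward correction with a known matrix are examined in [7]. We are not aware of an earlier classification of the globally convergent corrections, or of a bound on their efficiency.

*Negative results.* Long and Servedio [8] showed that mild noise defeats uncorrected convex losses by moving their minimizer. In Theorem 3 the minimizer is correct, but training does not reach it. Statistical query lower bounds are known for certain singular matrices [9]. Our bounds concern a narrower class of methods and apply to every matrix.

*Local minima.* Non-convex losses can have many local minima even for one neuron [10]. In well-specified binary models, monotonicity of the link rules this out [11, 12], and Theorem 1 identifies the multi-class counterpart of that property. Its sign condition is that of the ultraconservative updates of Crammer and Singer [13], which were combined with a confusion matrix in [14]. Markov generators were used to build estimating equations in [15].

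*Efficiency.* The optimality of the likelihood score among estimating equations is classical [16]. Theorem 5(a) is a version of Gustafson's min-max theorem on operator angles [17], which we prove directly. Lemma 1 uses the contraction property of Dirichlet forms [18].

## 3. Preliminaries

There are $c$ classes, with standard basis vectors $e_i$. Class $i$ receives label $l$ with probability $T_{il}$. The matrix $T$ is row-stochastic and, unless stated otherwise, non-singular.

The softmax $s$ ignores constant shifts, so we take logits $z$ in $H=\{u\in\mathbb R^c:\mathbf 1^\top u=0\}$. Throughout,
$$q=s(z),\qquad r=T^\top q,\qquad D=\operatorname{diag}(q)-qq^\top,\qquad \|a\|_r^2=\sum_l a_l^2/r_l .$$

An *update rule* is a $C^1$ map $g$ from $H$ to $c\times c$ matrices with rows $g_l\in H$. When the model outputs $z$ and the observed label is $l$, the vector $g_l(z)$ is back-propagated. A loss $\ell$ gives the rule $g_l=\nabla\ell_l$. We also allow rules that are not gradients, such as those written with a stop-gradient. Put
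$$G=Tg,\qquad N=-\operatorname{diag}(q)\,G .$$
If the clean label has law $p$, the expected back-propagated vector is $G^\top p$. We call $N$ the *curvature* of the rule. It always satisfies $N\mathbf 1=0$.

We use cross-entropy as the base loss. For backward correction, $T\ell$ is the clean cross-entropy, so $N=D$. For forward correction, $\ell_l=-\log r_l$, and differentiation gives
$$G_{ij}=q_j\big(1-\chi_{ij}(q)\big),\qquad \chi_{ij}(q)=\sum_{l:\,T_{il}T_{jl}>0}\frac{T_{il}T_{jl}}{r_l}. \tag{1}$$
Its curvature is the Fisher information $F$ of the noisy label:
$$F_{ij}=q_iq_j\big(\chi_{ij}(q)-1\big),\qquad u^\top Fu=\|T^\top Du\|_r^2 . \tag{2}$$
This matrix is positive definite on $H$, and its inverse and powers are taken on $H$.

A *linear problem* consists of a finitely supported input $x$, a model $h_\theta(x)=b(x)+\Phi(x)\theta\in H$ with $\mathbb E\,\Phi^\top\Phi\succ0$, and a parameter $\theta^*$ such that clean labels have law $s(h_{\theta^*}(x))$. Training on the noisy population is the flow
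$$\dot\theta=-U(\theta),\qquad U(\theta)=\mathbb E\big[\Phi^\top G(h_\theta)^\top s(h_{\theta^*})\big].$$
A rule is **safe** if this flow converges to $\theta^*$ from every initialization, on every linear problem.

A rule is *regular* if, at every $z$, we have $\mathbf 1^\top N=0$ and $u^\top Nu>0$ for all non-zero $u\in H$. The first condition says that $G(z)^\top s(z)=0$. Differentiating it shows that the Jacobian of $z\mapsto G(z)^\top p$ at $p=q$ is $N^\top$. Thus, for a regular loss, $N$ is the Hessian of the expected loss at the true logits.

Let $g^\to$ be the forward rule. Every regular rule equals $g^\to F^{-1}N$, as one checks by multiplying by $T$. Moreover $(g^\to)^\top\operatorname{diag}(r)g^\to=F$. At $\theta^*$, the Jacobian of $U$, the covariance of one update and the total Fisher information are therefore
$$A=\mathbb E\,\Phi^\top N^\top\Phi,\qquad \Sigma=\mathbb E\,\Phi^\top N^\top F^{-1}N\Phi,\qquad J=\mathbb E\,\Phi^\top F\Phi .$$
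We measure statistical error by $V=A^{-1}\Sigma A^{-\top}$. This is the usual asymptotic covariance of the empirical solution, and of averaged stochastic gradient descent [19]. Forward correction has $V=J^{-1}$, the Cramér–Rao bound.

The **efficiency** $\operatorname{eff}(g)$ is the largest $e\in[0,1]$ such that $eV\preceq J^{-1}$ on every linear problem. Asymptotically, the rule needs at most $1/e$ times the optimal number of labels. For any smooth identifiable network, $V$ depends only on the linearization at $\theta^*$, so efficiency guarantees apply to such networks too.

## 4. Label noise and global convergence

### 4.1. The safe rules

A *Laplacian* is a matrix $L$ with zero row sums, zero column sums and non-positive off-diagonal entries. It need not be symmetric. It is *connected* if the undirected graph joining $i$ and $j$ whenever $L_{ij}+L_{ji}<0$ is connected.

**Theorem 1.** *For any row-stochastic $T$, a rule is safe if and only if $N(z)$ is a connected Laplacian for every $z$. A safe rule exists if and only if $T$ is non-singular.*

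**Proof.** Suppose the current logits are $z$ and the true ones are $z+u$. Write $e^u$ for the coordinate-wise exponential. Then
$$-u^\top G(z)^\top s(z+u)=\frac{(e^u)^\top N(z)\,u}{q^\top e^u}. \tag{3}$$

Let $N$ be a connected Laplacian, with weights $w_{ij}=-N_{ij}$. Its zero row and column sums give $\sum_{i\ne j}w_{ij}(e^{u_j}-e^{u_i})=0$. Hence
$$(e^u)^\top Nu=\sum_{i\ne j}w_{ij}\big[e^{u_j}-e^{u_i}-e^{u_i}(u_j-u_i)\big].$$
By strict convexity of the exponential, this is positive unless $u$ is constant. Averaging (3) with $u=\Phi(x)(\theta^*-\theta)$ gives $(\theta-\theta^*)^\top U(\theta)>0$ for $\theta\ne\theta^*$. So $\|\theta-\theta^*\|^2$ is a strict Lyapunov function, and the rule is safe.

Conversely, let the rule be safe. Consider a single input with $h_\theta=z+\theta u$, where $0\ne u\in H$.

Take $\theta^*=0$. The limit of a trajectory is an equilibrium, so $q^\top Gu=0$. As $u$ is arbitrary, $\mathbf 1^\top N=0$.

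Now take $\theta^*=1$. The trajectory from $0$ must move to the right, so (3) gives
$$(e^u)^\top Nu>0\quad\text{for every non-constant }u. \tag{4}$$
Put $u=tv$, where $v$ has a unique largest coordinate $i$, and let $t\to\infty$. This yields $(Nv)_i\ge0$. By continuity the same holds whenever $v_i=\max_k v_k$. The choice $v=-e_j$ gives $N_{ij}\le0$. If $N$ were disconnected, the indicator of a component would violate (4).

If $T$ is non-singular, backward correction is safe because $D$ is a connected Laplacian. If $a^\top T=0$ with $a\ne0$, then $a^\top\mathbf 1=0$. A safe rule would have the two independent vectors $a$ and $q$ in the left kernel of $G$. This is impossible, since a connected Laplacian has rank $c-1$. ∎

A Laplacian satisfies $u^\top Nu=\frac12\sum_{i\ne j} w_{ij}(u_i-u_j)^2$, so safe rules are regular. Inequality (4) also applies to non-linear networks. If $U(\theta)=0$ and $h_{\theta^*}-h_\theta$ lies in the range of the network's Jacobian at $\theta$, then $h_\theta=h_{\theta^*}$.

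### 4.2. The forward correction procedure

Extend $\chi_{ij}$ continuously to the closed simplex, allowing the value $+\infty$. Call a label *ambiguous* if at least two classes can produce it.

**Theorem 2.** *Forward correction is safe if and only if $\chi_{ij}(e_m)\le1$ for all distinct $i,j,m$. In particular it is safe for $c=2$. If it is safe, then at most two labels are ambiguous, and each of them can be produced by every class.*

**Proof.** By Theorem 1 and (2), safety means that $\chi_{ij}(q)\le1$ for all $q$ and $i\ne j$. Since $\chi_{ij}$ is convex, it suffices to check the vertices. At $e_i$ and $e_j$ the inequality is automatic.

If classes $i$ and $j$ can produce a label that class $m$ cannot, then $\chi_{ij}(e_m)=\infty$. Safety therefore forces each ambiguous column to be positive.

Suppose there are at least three ambiguous columns. Each other column belongs to one class, so some three classes $i,j,m$ produce only ambiguous labels. Apply $ab/d+bd/a+da/b\ge a+b+d$ to each ambiguous column:
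$$\chi_{ij}(e_m)+\chi_{jm}(e_i)+\chi_{mi}(e_j)\ge3 .$$
Equality would make the three rows equal. Hence one term exceeds $1$. ∎

The failure can be severe, even for the simplest model and the standard initialization.

**Theorem 3.** *Suppose there are distinct classes $i,j,m$ such that $\chi_{ij}(e_m)>1$ and every label produced by $i$ can also be produced by $j$ or $m$. For every $\delta\in(0,1)$ there is a softmax regression problem $h_W(x)=Wx$ on $\mathbb R^c$ such that:*

1. *clean labels follow $s(W^*x)$, and the Bayes error is at most $\delta$;*
2. *gradient flow on the population forward loss, started at $W=0$ or anywhere in a neighbourhood of it, converges to a strict local minimum with clean error at least $1-\delta$.*

Columns of $W$ are taken in $H$. By Theorem 2, the hypothesis holds for every non-singular $T$ with positive entries and $c\ge3$, however close to the identity. It also holds for the asymmetric multi-class matrices of [1]. On MNIST take $(i,j,m)=(8,3,0)$. On CIFAR-10 take automobile, truck and frog. On CIFAR-100 take $m,i,j$ consecutive in a cycle.

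**Proof.** Let $f_k=(T\ell)_k$ be the expected forward loss of class $k$. Its gradient is the row $G_k$. We build a well out of translates of $f_i$ and $f_j$, and then place the initialization in it.

*Step 1: the vectors $G_i(z)$ and $-G_j(z)$, for $z\in H$, positively span $H$.* Otherwise some $0\ne v\in H$ satisfies
$$G_i(z)^\top v\le0\le G_j(z)^\top v\quad\text{for all }z. \tag{5}$$
As a function of $q$, the row $G_k$ extends smoothly to boundary points at which $r_l>0$ for every label $l$ produced by $k$. The corresponding inequality in (5) persists at such points.

On the open edge between $e_i$ and $e_k$, the vector $r$ differs from row $i$ of $T$. Cauchy–Schwarz then gives $\chi_{ii}>1$, so by (1) $G_i$ is a positive multiple of $e_k-e_i$. Hence $v_i=\max_k v_k$. In the same way, $v_j=\min_kv_k$.

By hypothesis, $G_i$ also extends to the open edge between $e_j$ and $e_m$. Near $e_m$ it is a positive multiple of $e_m-e_j$. Hence $v_m=v_j$.

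Finally, take $q$ near $e_m$ in the open triangle on $\{i,j,m\}$. There $G_{ji}<0$ and $G_j^\top v=G_{ji}(v_i-v_j)$. So $v_i\le v_j$ and $v$ is constant, a contradiction.

*Step 2: a sum of Hessians of $f_i$ is positive definite on $H$.* The Hessian in the logits extends continuously to the open edge between $e_i$ and $e_k$. By (1), its rows and columns outside $\{i,k\}$ vanish there. It therefore equals $\varphi''\,(e_k-e_i)(e_k-e_i)^\top$, where $\varphi$ is $f_i$ along the edge as a function of $\log(q_k/q_i)$.

The function $\varphi$ is non-negative and non-constant on $\mathbb R$, so $\varphi''>0$ somewhere. Summing over $k\ne i$ gives a positive definite matrix. This remains true after moving the chosen points slightly into the interior.

*Step 3: the well.* Sum the functions $v\mapsto f_i(z+v)$ over the points of Step 2. By Step 1, we can cancel the gradient of this sum at $0$ by adding a non-negative combination of functions $\xi^{-1}f_i(z+\xi v)$ and $\xi^{-1}f_j(z-\xi v)$. The coefficients do not depend on $\xi>0$, and the added Hessian is $O(\xi)$. For small $\xi$ we obtain, after normalizing, a finite sum
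$$\Psi(v)=\sum_a\pi_a\,f_{y_a}(z_a+\xi_av),\qquad \nabla\Psi(0)=0,\quad \nabla^2\Psi(0)\succ0 .$$
Here $\pi$ is a probability vector, $y_a=i$ when $\xi_a>0$, and $y_a=j$ when $\xi_a<0$.

*Step 4: the data.* Write $W=(B,w)$, where $w$ is the last column. Fix a small bijection $B^*:\mathbb R^{c-1}\to H$ and a small positive multiple $w_0$ of $e_j-e_i$. The true parameter is $W^*=(B^*,K(e_i-e_j))$. Use the following inputs, with probabilities proportional to the stated weights:

- the first $c-1$ basis vectors, each with weight $1$;
- the points $x_a=\big((B^*)^{-1}(z_a-\xi_aw_0),\ \xi_a\big)$, with weights $\varepsilon\pi_a$;
- the point $x_0=(0,K^{-1/2})$, with weight $2c/\delta$.

We will choose $\varepsilon\le1$ small and then $K$ large. The point $x_0$ has probability at least $1-\delta/2$. As $K\to\infty$, its clean posterior tends to $e_i$, and that of $x_a$ tends to $e_{y_a}$. This proves the first claim.

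*Step 5: the dynamics.* We use the unnormalized weights, which only rescales time. Let $P(B)$ be the risk of the basis vectors. It is minimized at $B^*$. Let
$$\Omega=\{\|B-B^*\|\le2\|B^*\|\}\times\{\|w-w_0\|\le2\|w_0\|\}.$$
Since $F(0)$ and $\nabla^2\Psi(0)$ are positive definite, we may take $B^*$ and $w_0$ so small that $P$ and $\Psi(\cdot-w_0)$ are $\mu$-strongly convex on these two balls, for some $\mu>0$.

For large $K$, the first and second derivatives of the total risk on $\Omega$ are within $\varepsilon^2$ of those of
$$P(B)+\varepsilon\sum_a\pi_af_{y_a}(Wx_a).$$
At $B=B^*$ the last sum equals $\Psi(w-w_0)$. Put $d_1=\|B-B^*\|$ and $d_2=\|w-w_0\|$. While the flow is in $\Omega$,
$$\dot d_1\le-\mu d_1+C\varepsilon,\qquad \dot d_2\le\varepsilon(-\mu d_2+Cd_1+C\varepsilon),$$
with $C$ independent of $\varepsilon$. Integrating gives
$$d_1(t)\le d_1(0)e^{-\mu t}+O(\varepsilon),\qquad d_2(t)\le d_2(0)e^{-\varepsilon\mu t}+O(\varepsilon).$$
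For small $\varepsilon$, a trajectory starting near $0$ therefore stays in $\Omega$. It eventually remains in a ball of radius $O(\varepsilon)$ around $(B^*,w_0)$.

On that ball, the Hessian has diagonal blocks at least $\mu/2$ and $\varepsilon\mu/2$, and an off-diagonal block of norm $O(\varepsilon)$. It is thus positive definite. Limit points of a bounded gradient flow are critical, so the flow converges to the unique critical point in the ball, a strict local minimum. There $w=w_0+O(\varepsilon)$, and the model predicts $j$ at $x_0$. ∎

By Theorem 1, backward correction converges to $W^*$ on the same data.

### 4.3. Digression: arbitrary architectures

One may ask for more than safety, namely that a correction converge whenever clean training does. Backward correction has this property, since its population flow is the clean one. We show that it is the only such rule.

It suffices to consider one parameter and two equally likely inputs. A network is then a smooth curve $h:\mathbb R\to H^2$, with true logits $h(1)$. Call it *benign* if its clean cross-entropy has negative derivative for $\theta<1$ and positive derivative for $\theta>1$.

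**Theorem 4.** *A rule whose flow converges globally to $1$ on every benign network is a positive multiple of the backward rule.*

**Proof.** Fix $z\ne z^*$ in $H^2$. Let $R$ be the clean risk as a function of the logits, when the truth is $z^*$. It is strictly convex, so $d=z^*-z$ is a descent direction at $z$. Let $a$ be any other descent direction.

Choose a smooth, compactly supported $\phi$ with $\phi(0)=0$, $\phi'(0)=1$ and $-\eta\le\phi'\le1$. Define
$$h(\theta)=z+\theta d+\varepsilon\,\phi(\theta/\varepsilon)(a-d).$$
For small $\eta$, all velocities $d+\phi'(a-d)$ are descent directions at $z$. For small $\varepsilon$ they remain so throughout the perturbed part of the curve. Thus $h$ is benign, with $h(0)=z$ and $h'(0)=a$.

The flow of the rule must move to the right at $0$. Write $p_k=s(z_k^*)$. The vector $(G(z_k)^\top p_k)_{k=1,2}$ then has negative inner product with every descent direction of $R$. It is therefore a positive multiple of $(s(z_k)-p_k)_{k=1,2}$.

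Holding $z_2\ne z_2^*$ fixed shows that the multiple is a constant $t$. Hence $G(z)^\top p=t(q-p)$ for all $z$ and $p$, which means $g=t\,T^{-1}(\mathbf 1q^\top-I)$. ∎

## 5. The price of safety

### 5.1. The optimal efficiency

For a regular rule put $X(z)=F^{-1/2}NF^{-1/2}$. Define also
$$\rho(T)=\sup_z\ \min_{L\text{ Laplacian}}\ \big\|F(z)^{-1/2}LF(z)^{-1/2}-I\big\|,$$
with operator norms taken on $H$. This is the largest relative distance from the Fisher information to the cone of Laplacians. The inner minimum is a semidefinite program, and $L=0$ shows that $\rho(T)\le1$.

**Theorem 5.**

*(a) Let $g$ be regular and $0<e\le1$. Then $\operatorname{eff}(g)\ge e$ if and only if some $t>0$ satisfies $\|tX(z)-I\|\le\sqrt{1-e}$ for all $z$.*

*(b) For every non-singular $T$,*
$$\sup_{g\text{ safe}}\operatorname{eff}(g)=1-\rho(T)^2 .$$

**Proof.** (a) Suppose such a $t$ exists. Scaling a rule does not change $V$, so take $t=1$. The norm bound reads $X+X^\top\succeq X^\top X+eI$. Conjugating by $F^{1/2}\Phi$ and averaging gives $A+A^\top\succeq\Sigma+eJ$. Since $(A-\Sigma)^\top\Sigma^{-1}(A-\Sigma)\succeq0$,
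$$V^{-1}=A^\top\Sigma^{-1}A\succeq A+A^\top-\Sigma\succeq eJ .$$

Conversely, suppose $\operatorname{eff}(g)\ge e$. For each $z$ and non-zero $a\in H$ define
$$Q_{z,a}(t)=\|Xa\|^2t^2-2(a^\top Xa)\,t+e\|a\|^2 .$$
Any finite mixture of pairs $(z,a)$ gives a one-parameter problem, with true logits $z$ and $\Phi=F(z)^{-1/2}a$. The same mixture of the quadratics equals $\Sigma t^2-2At+eJ$. It has a real root, because $eV\le J^{-1}$.

In particular, each set $\{Q_{z,a}\le0\}$ is a non-empty compact interval in $(0,\infty)$. Suppose two of these intervals were disjoint. At a point between them, both quadratics are positive and their slopes have opposite signs. Some mixture would then have a positive minimum at that point, a contradiction.

The intervals thus intersect pairwise, and so have a common point $t$. The inequality $Q_{z,a}(t)\le0$ is exactly $\|tXa-a\|^2\le(1-e)\|a\|^2$.

(b) The upper bound follows from (a) and Theorem 1. For the lower bound, let $\rho(T)<\rho'<1$. Around each $z$, some fixed Laplacian is at relative distance less than $\rho'$ from $F$. This condition is convex in the Laplacian, so a smooth partition of unity gives a smooth Laplacian field $N(z)$ satisfying it everywhere.

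Since $\rho'<1$, each $N(z)$ is injective on $H$, hence connected. The rule $g=-T^{-1}\operatorname{diag}(q)^{-1}N$ is safe, and by (a) its efficiency is at least $1-\rho'^2$. ∎

We will use a special case of (a). Suppose $N$ is symmetric and $u^\top Fu/u^\top Nu$ lies in a fixed interval $[a,\Lambda a]$, with $a>0$, for all $z$ and non-zero $u\in H$. Then
$$\operatorname{eff}(g)\ge1-\Big(\frac{\Lambda-1}{\Lambda+1}\Big)^2\ge\frac1\Lambda . \tag{6}$$

**Corollary 1.** *Up to a positive factor, forward correction is the only regular rule of efficiency $1$. Backward correction has efficiency $0$ unless $T$ is a permutation matrix.*

**Proof.** The first claim is (a) with $e=1$. If every class produces an unambiguous label, then $T$ is a permutation matrix. Otherwise, take a class $i$ that produces only ambiguous labels. Let $q_i\to0$, keeping the other coordinates equal. Then $F_{ii}=O(q_i^2)$ while $D_{ii}\sim q_i$. So $X$ is unbounded, and (a) fails for every $e>0$. ∎

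Two lemmas let us evaluate the optimum. The first gives a single problem that is hard for all safe rules.

**Lemma 1.** *Let $p,p'$ be distributions on disjoint sets of classes, let $q$ be positive, and let $t\ge0$. Put $a=T^\top(p-q)$ and $a'=T^\top(p'-q)$. Every safe rule satisfies*
$$\operatorname{eff}(g)\le\frac{\|a-ta'\|_r^2}{\|a\|_r^2}.$$

**Proof.** Let $u=p/q$ and $v=(p-tp')/q$, coordinate-wise. Consider one input with posterior $q$, and let $\Phi$ be the projection of $u$ onto $H$.

The supports of $p$ and $p'$ are disjoint, and $N$ is non-positive off the diagonal. Hence $v^\top Nu\ge u^\top Nu=A>0$. By Cauchy–Schwarz, $A^2\le(v^\top Fv)\,\Sigma$, so $V\ge1/v^\top Fv$. Finally, (2) gives $J=\|a\|_r^2$ and $v^\top Fv=\|a-ta'\|_r^2$. ∎

For positive weights $\omega$, let $\hat\omega=\omega/\sum_i\omega_i$ and $L_\omega=\operatorname{diag}(\omega)-\omega\hat\omega^\top$. This is a symmetric connected Laplacian, and $u^\top L_\omega u=\min_m\sum_i\omega_i(u_i-m)^2$.

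**Lemma 2.** *For every $u$,*
$$u^\top L_\omega u\ \le\ \sum_i\omega_i(u_i-q^\top u)^2\ \le\ \Big(\sum_i\omega_i\Big)\Big(\sum_i\frac{q_i^2}{\omega_i}\Big)\,u^\top L_\omega u .$$

**Proof.** Shift $u$ so that $\omega^\top u=0$, and put $S=\sum_i\omega_i$. The middle term equals $u^\top L_\omega u+S\,((q-\hat\omega)^\top u)^2$. Now apply Cauchy–Schwarz, using $\sum_i(q_i-\hat\omega_i)^2/\omega_i=\sum_iq_i^2/\omega_i-1/S$. ∎

### 5.2. Symmetric noise

Suppose a label is flipped with probability $\nu\in(0,1-1/c)$ to a uniformly chosen other class. Then $T=\alpha I+\beta\mathbf 1\mathbf 1^\top$, where $\beta=\nu/(c-1)$ and $\alpha=1-c\beta$. The forward gradient is $\alpha(q_l/r_l)(q-e_l)$. The following variant also takes $O(c)$ time per example.

> **Algorithm 1: safe correction for symmetric noise**
>
> **Input:** logits $z$ and observed label $l$.
>
> Set $q=s(z)$, $\ r=T^\top q$, $\ \omega_i=q_i^2/r_i$ and $\hat\omega=\omega/\sum_i\omega_i$.
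>
> **Back-propagate:** $\ g_l=\dfrac{q_l}{r_l}(\hat\omega-e_l)+q-\hat\omega$.

**Theorem 6.**

*(a) Algorithm 1 is safe and has efficiency at least $1-\nu^2/(2-\nu)^2$.*

*(b) For odd $c$, no safe rule is more efficient, so $\rho(T)=\nu/(2-\nu)$. For even $c$, $\rho(T)$ tends to the same value as $c\to\infty$.*

*(c) There is a smooth bounded loss that is safe and has efficiency $1-O(\nu)$ as $\nu\to0$, uniformly in $c$.*

**Proof.** (a) The identity $\beta q_l/r_l=q_l-\alpha\omega_l$ gives $\beta\sum_lg_l=\alpha(\hat\omega-q)$. Hence $G_i=\alpha(q_i/r_i)(\hat\omega-e_i)$ and $N=\alpha L_\omega$, so the rule is safe.

By (2), $u^\top Fu=\alpha^2\sum_i\omega_i(u_i-q^\top u)^2$. Moreover,
$$\sum_iq_i^2/\omega_i=1,\qquad \sum_i\omega_i\le\max_i\frac{q_i}{r_i}\le\frac1{1-\nu}.$$
By Lemma 2, (6) applies with $\Lambda=1/(1-\nu)$.

(b) Let $p,p'$ be uniform on disjoint sets of $k=\lfloor(c-1)/2\rfloor$ classes. Let $q$ tend to $e_m$, where $m$ is a remaining class. In the inner product of $\|\cdot\|_r$, the vectors of Lemma 1 satisfy in the limit
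$$\|a\|_r^2=\|a'\|_r^2=\alpha^2\Big(\frac{c-1}{k\nu}+\frac1{1-\nu}\Big),\qquad \langle a,a'\rangle_r=\frac{\alpha^2}{1-\nu}.$$
Their cosine is $\nu/\big(\nu+(1-\nu)(c-1)/k\big)$. This equals $\nu/(2-\nu)$ for odd $c$ and tends to it for even $c$. Minimizing over $t$ in Lemma 1 bounds the efficiency by one minus the squared cosine.

(c) Put $\lambda_0=\alpha/\beta$. Define $b(z)$ by requiring that $a_i=e^{z_i-b(z)}$ satisfy
$$\sum_i\big(a_i-\log(1+a_i)\big)=\lambda_0 .$$
The left side has negative derivative in $b$ and ranges over $(0,\infty)$, so $b$ is well defined and smooth. Take the loss $\ell=T^{-1}f$, where $f_i=-\log(1+a_i)$.

Write $\lambda=\sum_ia_i$. Implicit differentiation gives $\nabla b=\hat\omega'$ and $N=L_{\omega'}$, with $\omega_i'=q_i^2/(q_i+1/\lambda)$. So the loss is safe.

Since $\log(1+a)\le\sqrt a$, we have $\lambda_0\le\lambda\le\lambda_0+\sqrt{c\lambda}$. Hence $\sqrt\lambda\le\sqrt{\lambda_0}+\sqrt c$, and the loss is bounded. Also $1\le\omega_i'/(\alpha\omega_i)\le\lambda/\lambda_0$. Comparing with (a), we may use (6) with
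$$\Lambda=\frac{\big(1+\sqrt{c\beta/\alpha}\,\big)^2}{1-\nu}=1+O(\sqrt\nu). \qquad ∎$$

At a flip rate of 20%, Algorithm 1 has efficiency at least $80/81$. At 50% it has efficiency at least $8/9$.

### 5.3. Asymmetric noise

For other matrices the price can be high. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme singular values of $T^\top$ on $H$, and let $\kappa=\sigma_{\max}/\sigma_{\min}$. Let $g^\circ$ be the gradient of the backward-corrected *spherical* loss
$$\ell^\circ=-T^{-1}q/\|q\|_2 .$$

**Theorem 7.** *If every entry of $T$ is at least $\tau>0$, then $g^\circ$ is safe and*
$$\frac{\tau}{c^{3/2}\kappa^2}\ \le\ \operatorname{eff}(g^\circ)\ \le\ 1-\rho(T)^2\ \le\ \frac{2c}{\tau\kappa^2}.$$

**Proof.** Differentiation gives $N=L_\omega$ with $\omega_i=q_i^2/\|q\|_2$, so $g^\circ$ is safe. By Lemma 2,
$$\frac{\|Du\|_2^2}{u^\top Nu}\in\big[\|q\|_2,\ c\|q\|_2^3\big]\subseteq[c^{-1/2},c].$$
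Since $\tau\le r_l\le1$, the ratio $u^\top Fu/\|Du\|_2^2$ lies in $[\sigma_{\min}^2,\sigma_{\max}^2/\tau]$. The first inequality now follows from (6). The second is Theorem 5.

For the third, take a unit vector $y\in H$ with $\|T^\top y\|_2=\sigma_{\min}$. Write $y=M(p-p')$, where $p,p'$ are distributions with disjoint supports. Then $M^2\ge1/2$, so
$$\|T^\top(p-p')\|_r^2\le2\sigma_{\min}^2/\tau .$$
Every $v\in H$ equals $\sum_kv_k(e_k-p)$. Hence some $k$ satisfies $\|T^\top(p-e_k)\|_2^2\ge\sigma_{\max}^2/c$. Apply Lemma 1 with $t=1$ and $q\to e_k$. ∎

For fixed $c$ and $\tau$, every safe rule therefore pays a factor of order $\kappa^2$, whether or not it explicitly inverts $T$.

Zeros in $T$ can make the price infinite. The MNIST matrix of [1] contains the flips $2\to7\to1$, each with probability $\nu$. Index coordinates by digits, and take $p=e_7$ and $p'=\nu e_1+(1-\nu)e_2$. Then $T^\top(p-p')=(1-\nu)^2(e_7-e_2)$, whose norm $\|\cdot\|_r$ stays bounded as $q\to e_2$. Meanwhile
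$$\|T^\top(p-q)\|_r^2\ge(\nu-r_1)^2/r_1\to\infty .$$
By Lemma 1, every safe rule has efficiency $0$ for this matrix, at every rate $0<\nu<1/2$.

Table 1 collects the results.

| Correction | Safe | Efficiency |
|---|---|---|
| Backward | Always | $0$, unless $T$ is a permutation |
| Forward | Only under the condition of Theorem 2 | $1$ |
| Best safe rules | Yes | Supremum $1-\rho(T)^2$ |
| Algorithm 1, symmetric noise | Yes | At least $1-\nu^2/(2-\nu)^2$ |
| Corrected spherical loss | Yes | Order $\kappa^{-2}$ for fixed $c,\tau$ |

*Table 1: Convergence and worst-case efficiency of the corrections.*

## 6. Discussion and Conclusion

A single matrix, the curvature in the logits, governs both properties of a correction. Global convergence requires it to be a Laplacian, and full efficiency requires it to be proportional to the Fisher information. With two classes these requirements are compatible. With more classes they almost always conflict, and the unavoidable loss of efficiency is exactly $\rho(T)^2$. This loss is small for moderate symmetric noise, and it can be large for ill-conditioned or sparse matrices.

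The results have limits. They assume a known $T$ and a well-specified model. Efficiency is asymptotic and worst-case, and safety gives no convergence rate. We report no experiments, and do not claim to explain the behaviour of any particular deep network. The lower bounds concern training with one fixed rule. A safe rule followed by forward fine-tuning can evade them asymptotically, provided the first stage has enough data to reach the right basin.

Two questions remain open. Algorithm 1 is an update rule rather than the gradient of a stated loss, and the exact optimum among losses is unknown. It is also unknown whether a similar classification holds when $T$ is learned together with the network.
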